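\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Network Feedback Passivation in Formation: Sharp Bounds for Operating-Point-Dependent Shortage of Passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharf and Zelazo showed that feedback from relative outputs passivizes a connected network of SISO agents whose output passivity indices have a positive sum. We determine how far this condition can be relaxed when each index varies with the operating point, as a bounded and uniformly continuous profile. A formation can keep the agents from visiting their worst operating points together. Linear edge controllers can then passivize networks in which every agent is passive-short and none senses its own output. When the profiles are the slopes of the inverse steady-state maps, we find the supremum of the indices attainable by time-invariant network-only feedback, and show that any improvement must restrict the steady-state relative outputs. Two worst-case bounds follow. For a shared profile $\eps+g'$, with $\eps>0$, $|g|\le A$ and $g'$ $L$-Lipschitz, $n$ agents can always be passivized if and only if $n>2AL/\eps^2$. For distinct profiles that differ from their means by trigonometric polynomials of a common period, degree at most $N$ and amplitude at most one, the total shortage left by the best formation is in the worst case of order $\min\{n,\sqrt{n\log(1+N/n)}\}$.
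\end{abstract}

\section{Introduction}

Passivity allows the stability of a multi-agent system to be deduced from properties of its parts \cite{Arcak}. Its equilibrium-independent versions \cite{Hines,Burger} also identify the limit of a diffusively coupled network as the minimizer of a convex network optimization problem. Both conclusions can fail for passive-short agents. They are restored by local feedback \cite{Jain}, or by more general local transformations \cite{Geometric}, provided that each agent measures its own output.

Sharf and Zelazo \cite{SZ} asked what can be done with relative outputs alone. For constant output passivity indices $\rho_i$ and a connected graph with incidence matrix $\E$, they proved that $\mathrm{diag}(\rho)+\E\,\mathrm{diag}(\beta)\E^T$ is positive definite for some edge gains $\beta$ exactly when $\sum_i\rho_i>0$. Consensus feedback then passivizes the network. If the sum is not positive, and in particular if all agents are passive-short, their method calls for a self-sensing agent.

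Later work treats compensation between input-feedforward indices, where the agents alone can make up for at most one passive-short member \cite{Su}. Indices that depend on direction \cite{Ru} or on frequency \cite{Jane} have also been used to reduce conservatism. We use dependence on the operating point. A constant index records an agent at its worst operating point, so the sum in \cite{SZ} describes all agents being at their worst simultaneously. Relative feedback cannot observe a common shift of the outputs, but it can prescribe their differences and thereby rule this coincidence out. We make three contributions.

First, we describe agent $i$ by a bounded, uniformly continuous profile $\rho_i(\cdot)$. The condition of \cite{SZ} reads $\sum_i\inf_c\rho_i(c)>0$, and we relax it to
\begin{align}\label{eq.sigma}
\sigma^\star:=\sup_{\delta\in\R^n}\sigma(\delta)>0,\quad
\sigma(\delta):=\inf_{c\in\R}\sum_{i}\rho_i(c+\delta_i).
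\end{align}
For exact profiles, meaning slopes of the inverse steady-state maps, no time-invariant network-only feedback attains an index above $\sigma^\star/n$, even if it is nonlinear, dynamic and centralized (Theorem~\ref{thm.criterion}). The link between steady states and network optimization is retained (Theorem~\ref{thm.opt}).

Second, we consider agents sharing a Lipschitz profile whose integral stays within a bounded distance of a line. Their shortages add up like $\sqrt n$ instead of $n$, and we find the exact worst-case constant (Theorem~\ref{thm.types}).

Third, for distinct profiles with a common period and at most $N$ harmonics, we determine the worst-case shortage for all $n$ and $N$, up to absolute constants (Theorem~\ref{thm.periodic}). It stays bounded as the network grows.

Several ingredients are known. Strong coupling makes a network follow the average, or blended, dynamics of its agents \cite{LeeShim}, and edge offsets are standard in formation control \cite{Arcak}. Smoothing a nonlinearity by averaging its translates is the principle of dither \cite{Zames}, and a spatial version is used against cogging torque in motors \cite{Bianchi}. Theorem~\ref{thm.types} is a multi-point version of the Landau--Hadamard inequality \cite{Hadamard}. The upper bound in Theorem~\ref{thm.periodic} combines Spencer's theorem \cite{Spencer} with dyadic rounding as in \cite{LSV}, and its $O(\sqrt N)$ case also follows from colorful vector balancing \cite{Ambrus}. Lower bounds for general vector families do not apply here, since each of our families consists of all translates of one function. To our knowledge, the passivation criterion and the matching lower bounds are new.

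Section~\ref{sec.background} sets up the model. Section~\ref{sec.main} contains the results and their proofs, Section~\ref{sec.case} works out an example, and Section~\ref{sec.conc} concludes.

\paragraph*{Notations}
The graph is connected and has $n\ge2$ vertices. Its incidence matrix $\E$ has one row per vertex, and $\lambda_2$ is the least positive eigenvalue of $\E\E^T$. We write $\one$ for the all-ones vector, $|\cdot|$ for the Euclidean norm, and $a_+=\max\{a,0\}$. For $2\pi$-periodic functions, $\|\cdot\|_2$ is the root mean square over a period. Probability and expectation are $\mathbf P$ and $\mathbf E$.

\section{Passivity Profiles and Network Optimization}\label{sec.background}

The agents are SISO systems
\[
\Sigma_i:\quad \dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i,u_i),
\]
and the relative outputs are $\zeta=\E^Ty$. All loops are assumed well posed, and storage functions are nonnegative and $C^1$. A \emph{steady-state pair} of a system is its input-output pair at an equilibrium. A system has \emph{index} $\nu$ if, for each of its steady-state pairs $(\mathrm u,\mathrm y)$, some storage function satisfies
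\begin{align}\label{eq.index}
\dot S\le(u-\mathrm u)^T(y-\mathrm y)-\nu|y-\mathrm y|^2
\end{align}
along all trajectories. It is \emph{passive-short} if its largest index is negative. Let $k_i$ be the relation formed by the steady-state pairs of $\Sigma_i$. The following is assumed throughout.

\begin{assump}\label{assump}
Each $k_i^{-1}$ is a continuous function on $\R$. There is a bounded, uniformly continuous $\rho_i:\R\to\R$, called a \emph{profile} of $\Sigma_i$, such that each steady-state pair $(\mathrm u_i,\mathrm y_i)$ admits a storage function with
\begin{align}\label{eq.profile}
\dot S_i\le(y_i-\mathrm y_i)\Big(u_i-\mathrm u_i-\int_{\mathrm y_i}^{y_i}\rho_i(t)\,dt\Big).
\end{align}
\end{assump}

Constant profiles give the setting of \cite{SZ}. Evaluating \eqref{eq.profile} at a second equilibrium shows that
\begin{align}\label{eq.slope}
k_i^{-1}(b)-k_i^{-1}(a)\ge\int_a^b\rho_i(t)\,dt\qquad(a<b).
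\end{align}
We call the profile \emph{exact} if equality holds, that is, if $\rho_i=(k_i^{-1})'$. An agent always has index $\inf\rho_i$. If the profile is exact, then evaluating \eqref{eq.index} at a second equilibrium shows that it has no larger index.

\begin{exam}\label{ex.gradient}
Let $\varphi'$ be bounded and uniformly continuous, and let $m>0$. The \emph{gradient agent} $m\dot y=u-\varphi(y)$ has exact profile $\varphi'$, with storage $\frac m2(y-\mathrm y)^2$. Thus every admissible profile is the exact profile of some agent. The integrator $m\dot y=u$ may be replaced here by any system of index $0$ whose steady-state relation is $\{0\}\times\R$.
\end{exam}

An edge controller $\Pi_e:\zeta_e\mapsto\mu_e$ is \emph{maximal equilibrium-independent passive} (MEIP) if it has index $0$ and a maximal monotone steady-state relation \cite{Burger}. That relation is the subdifferential of a closed proper convex function $\Gamma_e$. Put $\Gamma(\zeta)=\sum_e\Gamma_e(\zeta_e)$ and $K^\star(\mathrm y)=\sum_i\int_0^{\mathrm y_i}k_i^{-1}$. The optimal potential problem of \cite{Burger} minimizes $K^\star(\mathrm y)+\Gamma(\E^T\mathrm y)$. In \cite{SZ} it is regularized by a quadratic function of $\zeta$ centered at $\zeta=0$.

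For the lower bounds we allow a much wider class of feedback laws.

\begin{defn}
A \emph{network-only feedback} is any system
\[
\dot\eta=\phi(\eta,\zeta),\qquad u=v-\E\psi(\eta,\zeta),
\]
possibly static, for which the closed loop $\tilde\Sigma:v\mapsto y$ has at least one steady-state pair. It may use the entire vector $\zeta$. The agents are \emph{network-passivizable} if some such feedback gives $\tilde\Sigma$ a positive index.
\end{defn}

\section{Regularization and Passivation in Formation}\label{sec.main}

We call $\delta\in\R^n$ a formation. The function $\sigma$ in \eqref{eq.sigma} is uniformly continuous, and it does not change when a multiple of $\one$ is added to $\delta$.

\subsection{The Best Attainable Index}

Summing \eqref{eq.profile} over the agents, with $z=y-\mathrm y$, gives
\begin{align}\label{eq.sum}
\sum_i\dot S_i\le z^T(u-\mathrm u)-Q_{\mathrm y}(z),
\end{align}
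where $Q_{\mathrm y}(z)=\sum_iz_i\int_{\mathrm y_i}^{\mathrm y_i+z_i}\rho_i$. The next lemma constrains only the steady state $\mathrm y$. The deviation $z$ is arbitrary, which makes our results global.

\begin{lem}\label{lem.gain}
Let $\nu<s$, $M=\max_i\|\rho_i-\nu\|_\infty$, and
\[
\mathbf b(s,\nu)=\frac1{\lambda_2}\Big(M+\frac{M^2}{s-\nu}\Big).
\]
If $\sigma(\mathrm y)\ge ns$ and $\beta\ge\mathbf b(s,\nu)$, then
\[
Q_{\mathrm y}(z)+\beta|\E^Tz|^2\ge\nu|z|^2\qquad\text{for all }z\in\R^n.
\]
\end{lem}

\begin{proof}
Let $R(z)$ have entries $\int_{\mathrm y_i}^{\mathrm y_i+z_i}(\rho_i-\nu)$. The map $R$ is $M$-Lipschitz, $R(0)=0$, and $Q_{\mathrm y}(z)-\nu|z|^2=z^TR(z)$. Write $z=\bar z+w$ with $\bar z=a\one$ and $w\perp\one$. Then
\[
\bar z^TR(\bar z)=a\int_0^a\sum_i\big(\rho_i(\mathrm y_i+t)-\nu\big)dt\ge(s-\nu)|\bar z|^2.
\]
Consequently,
\begin{align*}
z^TR(z)&=\bar z^TR(\bar z)+\bar z^T\big(R(z)-R(\bar z)\big)+w^TR(z)\\
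&\ge(s-\nu)|\bar z|^2-2M|\bar z||w|-M|w|^2\\
&\ge-\lambda_2\,\mathbf b(s,\nu)|w|^2.
\end{align*}
The claim follows from $|\E^Tz|^2\ge\lambda_2|w|^2$.
\end{proof}

\begin{thm}\label{thm.criterion}
Let the agents satisfy Assumption~\ref{assump}.
\begin{itemize}
\item[i)] Let $\nu<\sigma(\delta)/n$, $\beta\ge\mathbf b(\sigma(\delta)/n,\nu)$ and $\zeta^0=\E^T\delta$. The proportional-integral edge controllers
\begin{align}\label{eq.PI}
\dot\eta=\zeta-\zeta^0,\quad u=v-\E\big(\eta+\beta(\zeta-\zeta^0)\big)
\end{align}
give $\tilde\Sigma$ index $\nu$. If $\sigma(\delta)>0$, every constant $\mathrm v\in\R^n$ is a steady-state input.
\item[ii)] Suppose the profiles are exact. If a network-only feedback gives $\tilde\Sigma$ index $\nu$, then every steady-state output $\mathrm y$ satisfies $\sigma(\mathrm y)\ge n\nu$.
\end{itemize}
For exact profiles, the supremum of the attainable indices is therefore $\sigma^\star/n$, and the agents are network-passivizable if and only if $\sigma^\star>0$.
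\end{thm}

\begin{proof}
i) The steady states are given by $\mathrm y\in\delta+\R\one$, $\mathrm u=k^{-1}(\mathrm y)$ and $\mathrm v=\mathrm u+\E\bar\eta$, with $\bar\eta$ arbitrary. Fix one, and note that $\sigma(\mathrm y)=\sigma(\delta)$. With $z=y-\mathrm y$ we have $\dot\eta=\E^Tz$ and
\[
u-\mathrm u=v-\mathrm v-\E(\eta-\bar\eta)-\beta\E\E^Tz.
\]
By \eqref{eq.sum} and Lemma~\ref{lem.gain}, $W=\sum_iS_i+\frac12|\eta-\bar\eta|^2$ satisfies
\begin{align*}
\dot W&\le z^T(v-\mathrm v)-\beta|\E^Tz|^2-Q_{\mathrm y}(z)\\
&\le z^T(v-\mathrm v)-\nu|z|^2.
\end{align*}
If $\sigma(\delta)>0$, then \eqref{eq.slope} shows that the continuous function $c\mapsto\one^Tk^{-1}(\delta+c\one)$ maps onto $\R$. Given $\mathrm v$, choose $c$ at which it equals $\one^T\mathrm v$. Then $\mathrm v-k^{-1}(\delta+c\one)$ lies in $\one^\perp=\mathrm{Im}\,\E$, which provides $\bar\eta$.

ii) Take an equilibrium with output $\mathrm y$ and controller state $\bar\eta$, and put $\bar\psi=\psi(\bar\eta,\E^T\mathrm y)$. For any $c$, move agent $i$ to an equilibrium with output $\mathrm y_i+c$. This leaves $\zeta$ unchanged, so the controller stays at rest. Hence
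\[
\big(k^{-1}(\mathrm y+c\one)+\E\bar\psi,\ \mathrm y+c\one\big)
\]
is a steady-state pair of $\tilde\Sigma$. Evaluate the dissipation inequality of this pair at the equilibrium belonging to $c'>c$, and divide by $c'-c$. This gives
\[
\sum_i\big(k_i^{-1}(\mathrm y_i+c')-k_i^{-1}(\mathrm y_i+c)\big)\ge n\nu(c'-c).
\]
Letting $c'\downarrow c$ yields $\sum_i\rho_i(\mathrm y_i+c)\ge n\nu$ for all $c$.
\end{proof}

\begin{rem}
Part ii) shows in what sense \cite{SZ} is optimal. Suppose the profiles are exact and every vector in $\mathrm{Im}\,\E^T$ is a steady-state relative output, as happens under consensus feedback. Then $n\nu\le\inf_{\mathrm y}\sigma(\mathrm y)=\sum_i\inf\rho_i$. Any larger index requires excluding some steady-state relative outputs.
\end{rem}

\begin{rem}
For exact profiles, the same quantity governs convexification. Let $\Psi$ take values in $\R\cup\{+\infty\}$, and suppose $K^\star(\mathrm y)+\Psi(\E^T\mathrm y)-\frac\nu2|\mathrm y|^2$ is convex. If $\Psi(\E^T\delta)$ is finite, restricting to the line $\delta+\R\one$ gives $\sigma(\delta)\ge n\nu$. Conversely, let $\nu<s<\sigma(\delta)/n$ and $\beta\ge\mathbf b(s,\nu)$. Take a box around $\zeta^0=\E^T\delta$ on whose preimage $\sigma\ge ns$. Set $\Psi(\zeta)=\frac\beta2|\zeta-\zeta^0|^2$ on the box and $\Psi=+\infty$ elsewhere. By \eqref{eq.slope} and Lemma~\ref{lem.gain}, the function above has a monotone gradient on its convex domain, so it is convex.
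\end{rem}

The integrators in \eqref{eq.PI} fix the steady-state relative outputs. If the goal is convergence under given MEIP controllers, they can be omitted. It is enough to move the center of the regularizer of \cite{SZ}, which gives the cost
\[
\Lambda(\mathrm y)=K^\star(\mathrm y)+\Gamma(\E^T\mathrm y)+\tfrac\beta2|\E^T\mathrm y-\zeta^0|^2.
\]
This cost may be nonconvex for every $\beta$, but it still predicts the limit of the network.

\begin{thm}\label{thm.opt}
Let $\sigma(\delta)>0$ and $\zeta^0=\E^T\delta$. Let $\Pi_e:\zeta_e\mapsto\mu_e$ be MEIP controllers with $\Gamma$ finite near $\zeta^0$, and apply
\[
u=-\E\mu-\beta\E(\zeta-\zeta^0).
\]
For all sufficiently large $\beta$, the cost $\Lambda$ has a unique minimizer $\mathrm y$, and $\mathrm y$ is the only steady-state output of the closed loop. Along every solution, $y-\mathrm y$ is square integrable. In particular, $y(t)\to\mathrm y$ whenever $y$ is uniformly continuous on $[0,\infty)$.
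\end{thm}

\begin{proof}
Put $s=\sigma(\delta)/(2n)$, $\nu=s/2$ and $b=\mathbf b(s,\nu)$. By \eqref{eq.slope} and Lemma~\ref{lem.gain},
\begin{align*}
&K^\star(\delta+z)-K^\star(\delta)-k^{-1}(\delta)^Tz\\
&\qquad\ge\int_0^1Q_\delta(tz)\frac{dt}t\ge\frac\nu2|z|^2-\frac b2|\E^Tz|^2.
\end{align*}
Choose $\mu^0\in\partial\Gamma(\zeta^0)$ and let $a=k^{-1}(\delta)+\E\mu^0$. Then
\[
\Lambda(\delta+z)-\Lambda(\delta)\ge a^Tz+\frac\nu2|z|^2+\frac{\beta-b}2|\E^Tz|^2.
\]
For $\beta>b$, the lower semicontinuous function $\Lambda$ thus attains its minimum, and each minimizer $\mathrm y$ satisfies
\[
(\beta-b)\,|\E^T(\mathrm y-\delta)|^2\le|a|^2/\nu.
\]
For large $\beta$, all minimizers are therefore close enough to $\delta+\R\one$ that $\sigma(\mathrm y)\ge ns$.

Fix a minimizer. The subdifferential chain rule applies to $\Gamma\circ\E^T$, because $\Gamma$ is finite near $\zeta^0\in\mathrm{Im}\,\E^T$. Optimality then provides $\bar\mu\in\partial\Gamma(\E^T\mathrm y)$ with
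\[
k^{-1}(\mathrm y)=-\E\bar\mu-\beta\E(\E^T\mathrm y-\zeta^0).
\]
So $\mathrm y$ is a steady-state output. Let $W$ be the sum of the corresponding storage functions of all agents and controllers, and let $z=y-\mathrm y$. The terms containing $\mu-\bar\mu$ cancel, leaving
\[
\dot W\le-Q_{\mathrm y}(z)-\beta|\E^Tz|^2\le-\nu|z|^2.
\]
Integration gives square integrability, and Barbalat's lemma gives convergence. At any equilibrium $\dot W=0$, which forces $z=0$. Hence the steady-state output is unique, and so is the minimizer.
\end{proof}

\subsection{Agents That Share a Profile}

Under the condition of \cite{SZ}, adding copies of a passive-short agent never helps. In formation it does, precisely when the inverse steady-state map increases on some large scale.

\begin{prop}
Let an agent have exact profile $\rho$. Some number of its copies is network-passivizable if and only if $\inf_y\big(k^{-1}(y+T)-k^{-1}(y)\big)>0$ for some $T>0$.
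\end{prop}

\begin{proof}
Given such a $T$, take $\delta_i=iT/n$. By uniform continuity, the Riemann sums $\frac Tn\sum_i\rho(c+\delta_i)$ converge to $\int_c^{c+T}\rho$ uniformly in $c$. Thus $\sigma(\delta)>0$ for large $n$. Conversely, for all $\delta$, $y$ and $T>0$,
\[
T\sigma(\delta)\le\sum_i\int_{y+\delta_i}^{y+\delta_i+T}\!\rho\le n\int_y^{y+T}\!\rho+2\|\rho\|_\infty\sum_i|\delta_i|.
\]
If $\sigma(\delta)>0$, the condition follows for large $T$. Now apply Theorem~\ref{thm.criterion}.
\end{proof}

We next ask how many copies are needed. For $\eps\in\R$ and $A,L>0$, say that a profile is of \emph{class} $(\eps,A,L)$ if it equals $\eps+g'$, where $|g|\le A$ and $g'$ is $L$-Lipschitz. The Landau--Hadamard inequality gives $|g'|\le\sqrt{2AL}$. Summing the resulting constant indices of $n$ agents gives $n\eps-n\sqrt{2AL}$. The following theorem replaces the second factor $n$ by $\sqrt n$, and it allows several types of agents.

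\begin{thm}\label{thm.types}
For $j=1,\dots,p$, let $n_j\ge1$ agents share a profile of class $(\eps_j,A_j,L_j)$. Then
\begin{align}\label{eq.types}
\sigma^\star\ge\sum_{j=1}^p\Big(n_j\eps_j-\sqrt{2n_jA_jL_j}\Big).
\end{align}
The bound is guaranteed by placing the agents of type $j$ at equal spacing $\sqrt{8A_j/(n_jL_j)}$, which requires no other knowledge of the profiles. Conversely, for any $p$ classes there are $p$ fixed profiles in them for which \eqref{eq.types} is an equality for all $n_1,\dots,n_p$ simultaneously.
\end{thm}

\begin{proof}
Consider one type with $m$ agents, and drop the subscript $j$. The Lipschitz condition gives
\[
\big|\tau g'(t)-g(t+\tau/2)+g(t-\tau/2)\big|\le L\tau^2/4.
\]
Summing over $t=c+\tau,\dots,c+m\tau$, the values of $g$ telescope, so
\[
\Big|\sum_{l=1}^mg'(c+l\tau)\Big|\le\frac{2A}\tau+\frac{mL\tau}4.
\]
For $\tau=\sqrt{8A/(mL)}$ the right side is $\sqrt{2mAL}$. Adding over the types proves \eqref{eq.types}.

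For the converse, we build profiles that contain a bad region for every rational formation. Let $X=(X_1,\dots,X_p)$ be a tuple of nonempty finite lists of rationals, with repetitions allowed, and let $m_j$ be the length of $X_j$. Put $H_j=\sqrt{2A_jL_j/m_j}$ and
\[
\chi_{X,j}(y)=\max_{q\in X_j}\big(H_j-L_j|y-q|\big)_+.
\]
This function is $L_j$-Lipschitz and equals $H_j$ on $X_j$. Its integral is at most $m_jH_j^2/L_j=2A_j$. Let $I_X$ be a compact interval containing the supports of $\chi_{X,1},\dots,\chi_{X,p}$.

Enumerate the countably many tuples $X$. For each in turn, place three consecutive translates of $I_X$ on the positive half-line, with a unit gap after each translate. On these three intervals, let $g_j'$ be the corresponding translates of
\[
\tfrac12\chi_{X,j},\qquad-\chi_{X,j},\qquad\tfrac12\chi_{X,j}.
\]
Set $g_j'=0$ elsewhere and $g_j(0)=0$. Then $g_j'$ is $L_j$-Lipschitz. Across each triple, $g_j$ rises from $0$ to $\frac12\int\chi_{X,j}$, falls to $-\frac12\int\chi_{X,j}$, and returns to $0$. Hence $|g_j|\le A_j$, and $\eps_j+g_j'$ is in the required class.

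Given $n_1,\dots,n_p$ and a rational formation $\delta$, let $X_j$ list the entries of $\delta$ of type $j$. Let $c$ be the shift carrying $I_X$ to its middle translate. Then
\[
\sum_i\rho_i(c+\delta_i)=\sum_jn_j(\eps_j-H_j),
\]
which is the right side of \eqref{eq.types}. So $\sigma(\delta)$ is at most this value for rational $\delta$, and by continuity for all $\delta$.
\end{proof}

\begin{cor}
Let $\eps>0$. Every collection of $n$ agents sharing a profile of class $(\eps,A,L)$ is network-passivizable if and only if
\[
n>2AL/\eps^2.
\]
A single gradient agent provides the counterexample for all $n\le2AL/\eps^2$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm.types} with $p=1$, realize the extremal profile by Example~\ref{ex.gradient}, and use Theorem~\ref{thm.criterion}.
\end{proof}

If all $n_j=1$, the right side of \eqref{eq.types} is just the sum of the constant indices $\eps_j-\sqrt{2A_jL_j}$. In the worst case, then, unrelated profiles allow no improvement on \cite{SZ}. We now show that a common period is enough structure to change this.

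\subsection{Distinct Profiles with a Common Period}

For $N\ge1$, let $\mathcal T_N$ be the set of real $2\pi$-periodic trigonometric polynomials with degree at most $N$, mean zero and supremum norm at most $1$. Consider profiles
\begin{align}\label{eq.ripple}
\rho_i=\bar\rho_i+r_i,\qquad\bar\rho_i\in\R,\quad r_i\in\mathcal T_N.
\end{align}
Then $\sigma^\star=\sum_i\bar\rho_i-D(r)$, where
\[
D(r)=\min_\delta\max_c\Big(-\sum_ir_i(c+\delta_i)\Big).
\]
Let $\Delta(n,N)$ be the maximum of $D$ over the compact set $\mathcal T_N^n$. By Theorem~\ref{thm.criterion} and Example~\ref{ex.gradient}, all agents of the form \eqref{eq.ripple} with given means are network-passivizable if and only if $\sum_i\bar\rho_i>\Delta(n,N)$. Constant indices give this guarantee only when $\sum_i\bar\rho_i>n$.

\begin{thm}\label{thm.periodic}
There are absolute constants $0<c_1\le1\le c_2$ such that, for all $n$ and $N$,
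\[
c_1\le\frac{\Delta(n,N)}{\min\big\{n,\sqrt{n\log(1+N/n)}\big\}}\le c_2.
\]
In particular, agents of the form \eqref{eq.ripple} with $\sum_i\bar\rho_i>c_2\sqrt N$ are network-passivizable, whatever their number.
\end{thm}

The proof uses three known results.
\begin{itemize}
\item[(B)] Bernstein's inequality: a trigonometric polynomial $T$ of degree at most $N$ satisfies $\|T'\|_\infty\le N\|T\|_\infty$.
\item[(S)] Spencer's theorem \cite{Spencer}: any $m$ vectors in $[-1,1]^d$ have a signed sum of maximum norm at most $C\sqrt{m\log(1+d/m)}$, with $C$ absolute. This combines the bounds $O(\sqrt{m\log(2d/m)})$ for $m\le d$ and $O(\sqrt d)$ for $m>d$.
\item[(T)] Talagrand's inequality \cite{Talagrand}: if $\xi$ is uniform on $\{\pm1\}^m$ and $\mathcal C\subseteq\R^m$ is nonempty and convex, then $\mathbf P(\xi\in\mathcal C)\,\mathbf E\,e^{\mathrm{dist}(\xi,\mathcal C)^2/16}\le1$.
\end{itemize}

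\begin{proof}[Proof of the upper bound]
Clearly $\Delta\le n$. By (B), the supremum norm of a trigonometric polynomial of degree at most $N$ is at most twice its largest absolute value on a grid of $8N$ equally spaced points.

Choose $j_0$ with $2^{j_0}>N$. For $j=j_0,\dots,0$ we construct sets $X_i^j$ of $2^j$ shifts, and write
\[
G_j(c)=2^{-j}\sum_i\sum_{a\in X_i^j}r_i(c+a).
\]
Start with equally spaced shifts in $[0,2\pi)$, so that $G_{j_0}=0$. To pass from $j$ to $j-1$, split each $X_i^j$ into pairs $(a,a')$. Each of the $n2^{j-1}$ pairs gives a function $\frac12(r_i(\cdot+a)-r_i(\cdot+a'))$ in $\mathcal T_N$. Apply (S) to the grid values of these functions. Keep $a$ when the sign is positive, and $a'$ otherwise. Then $G_{j-1}-G_j$ is $2^{1-j}$ times the signed sum, whence
\[
\|G_{j-1}-G_j\|_\infty\le2C\,2^{(1-j)/2}\sqrt{n\log(1+8N/n)}.
\]
Summing over $j$ and using $\log(1+8x)\le8\log(1+x)$ gives $\|G_0\|_\infty=O(\sqrt{n\log(1+N/n)})$. Take $\delta_i$ to be the single element of $X_i^0$.
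\end{proof}

\begin{proof}[Proof of the lower bound]
Let $B=\lfloor\sqrt{N/(4n)}\rfloor$, and let $B_0\ge121$ be a large absolute integer, fixed in Step~4.

Suppose first that $B<B_0$, so that $N<4B_0^2n$. Let $m=\min\{n,\lceil N/2\rceil\}\ge N/(4B_0^2)$. Take $r_i(y)=\cos((2i-1)y)$ for $i\le m$, and $r_i=0$ otherwise. For every $\delta$, the sum $G(c)=\sum_ir_i(c+\delta_i)$ satisfies $G(c+\pi)=-G(c)$. Hence
\[
\max_c(-G(c))=\|G\|_\infty\ge\|G\|_2=\sqrt{m/2}.
\]
Since $n\log(1+N/n)\le N$, this settles the case. From now on $B\ge B_0$.

\emph{Step 1: A family of ripples.} The normalized Fej\'er kernel
\[
\kappa(y)=\Big(\frac{\sin By}{2B\sin(y/2)}\Big)^2
\]
has degree $2B-1$ and mean $1/(2B)$. Its translates $\kappa_l=\kappa(\cdot-\pi l/B)$, $l=1,\dots,2B$, are nonnegative and sum to $1$. For $x\in\R^B$ define
\[
P_x=\sum_{l=1}^Bx_l(\kappa_l-\kappa_{l+B}).
\]
This polynomial has mean zero, and $\|P_x\|_\infty\le\|x\|_\infty$. By convexity $P_x^2\le\sum_lx_l^2(\kappa_l+\kappa_{l+B})$, so $\|P_x\|_2^2\le|x|^2/B$. For $|y|\le\pi/(2B)$ we have $\kappa(y)\ge4/\pi^2$ and $\kappa(y+\pi)\le1/(2B^2)$. It follows that
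\begin{align}\label{eq.peak}
\max_{1\le l\le B}|\kappa_l(y)-\kappa_{l+B}(y)|\ge\tfrac13\quad\text{for every }y.
\end{align}

Let $\omega_i=1+2B(i-1)$. For $x=(x^1,\dots,x^n)\in\R^{nB}$ and $\theta\in\R^n$, put
\[
F_{x,\theta}(c)=\sum_{i=1}^nP_{x^i}(\omega_ic+\theta_i).
\]
The positive frequencies of the $i$-th term are among $q\omega_i$, $1\le q<2B$. They are at most $4nB^2\le N$. Since $q\omega_i\equiv q\pmod{2B}$, such a frequency determines $q$ and then $i$, so different terms are orthogonal. With (B) this gives, for $\xi\in\{\pm1\}^{nB}$,
\begin{align}
\|F_{x,\theta}\|_2&\le|x|/\sqrt B,\label{eq.lipx}\\
\|F_{\xi,\theta}-F_{\xi,\theta'}\|_2&\le2B\sqrt n\,\|\theta-\theta'\|_\infty.\label{eq.liptheta}
\end{align}
Set
\[
J=\min\Big\{n,\Big\lfloor\frac{\log B}{2\log11}\Big\rfloor\Big\}\ge1,\qquad t=\frac{\sqrt{nJ}}{18}.
\]
We will find one sign vector $\xi$ such that $\max_cF_{\xi,\theta}(c)>t$ for every $\theta$.

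\emph{Step 2: A large value at a fixed point.} Let $\xi$ be uniformly random, and fix $\theta$ and $c$. Then $F_{\xi,\theta}(c)$ is a linear combination of independent signs. By \eqref{eq.peak}, we can select $n$ of its terms with coefficients of modulus at least $1/3$. Split them into $J$ groups of at least $n/(2J)$ terms each.

The sum $Z$ of a group is symmetric, with $\mathbf EZ^2\ge n/(18J)$ and $\mathbf EZ^4\le3(\mathbf EZ^2)^2$. The Paley--Zygmund inequality gives $\mathbf P(Z^2\ge\frac14\mathbf EZ^2)\ge\frac3{16}$, so
\[
\mathbf P\big(Z\ge\tfrac19\sqrt{n/J}\big)\ge\tfrac3{32}>\tfrac1{11}.
\]
The unselected terms have a nonnegative sum with probability at least $1/2$. By independence,
\begin{align}\label{eq.tail}
\mathbf P\big(F_{\xi,\theta}(c)\ge2t\big)\ge\tfrac12\,11^{-J}\ge\frac1{2\sqrt B}.
\end{align}

\emph{Step 3: A fixed formation rarely avoids large values.} Define
\[
\Phi_\theta(x)=\|(F_{x,\theta}-t)_+\|_2,\qquad\alpha=\frac{\sqrt n}{60B^{1/4}}.
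\]
The function $\Phi_\theta$ is convex, and it is $B^{-1/2}$-Lipschitz by \eqref{eq.lipx}. Averaging \eqref{eq.tail} over $c$ yields
\[
\mathbf E\,\Phi_\theta(\xi)^2\ge\frac{t^2}{2\sqrt B}\ge\frac n{648\sqrt B}\ge(2\alpha)^2.
\]
The set $\mathcal C=\{x:\Phi_\theta(x)\le\alpha\}$ is convex and contains $0$. We have $\Phi_\theta(\xi)\le\alpha+\mathrm{dist}(\xi,\mathcal C)/\sqrt B$, so Minkowski's inequality gives $\mathbf E\,\mathrm{dist}(\xi,\mathcal C)^2\ge B\alpha^2$. By (T) and Jensen's inequality,
\begin{align}\label{eq.small}
\mathbf P\big(\Phi_\theta(\xi)\le\alpha\big)\le e^{-B\alpha^2/16}=e^{-n\sqrt B/57600}.
\end{align}

\emph{Step 4: All formations.} Choose $B_0$ so that every $B\ge B_0$ satisfies
\[
2\log B<\sqrt B/57600,\qquad B^{3/4}>120\pi.
\]
Modulo $2\pi$, there are $B^{2n}$ vectors $\theta'$ whose entries are multiples of $2\pi/B^2$. By \eqref{eq.small} and a union bound, some $\xi$ satisfies $\Phi_{\theta'}(\xi)>\alpha$ for all of them. Any $\theta$ is within $\pi/B^2$ of such a $\theta'$ in the maximum norm. Then \eqref{eq.liptheta} gives
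\[
\Phi_\theta(\xi)>\alpha-2\pi\sqrt n/B>0.
\]
Thus $\max_cF_{\xi,\theta}(c)>t$ for every $\theta$.

Finally, let $r_i(y)=-P_{\xi^i}(\omega_iy)$, which lies in $\mathcal T_N$. For any $\delta$, we have $-\sum_ir_i(c+\delta_i)=F_{\xi,\theta}(c)$ with $\theta_i=\omega_i\delta_i$. Hence $\Delta(n,N)\ge\sqrt{nJ}/18$. Because $1+N/n\le1+4(B+1)^2\le B^3$, the number $J$ is at least an absolute positive constant times $\min\{n,\log(1+N/n)\}$.
\end{proof}

\begin{cor}
Let $\eps>0$ and $\ell=\log(1+\eps\sqrt N)$.
\begin{itemize}
\item[i)] If $n>2c_2^2\,\ell/\eps^2$, any $n$ agents of the form \eqref{eq.ripple} with $\frac1n\sum_i\bar\rho_i\ge\eps$ are network-passivizable.
\item[ii)] If $\eps\le c_1$ and $n\le c_1^2\,\ell/\eps^2$, some $n$ gradient agents of that form, all with $\bar\rho_i=\eps$, are not.
\end{itemize}
\end{cor}

\begin{proof}
Put $a=\eps\sqrt N$, so that $a/(1+a)\le\ell\le a$. In case i), $N/n\le a^2/\ell\le a+a^2$. Thus $\log(1+N/n)\le2\ell$ and $\Delta\le c_2\sqrt{2n\ell}<n\eps$. In case ii), $N/n\ge a^2/\ell\ge a$. Thus $\Delta\ge c_1\min\{n,\sqrt{n\ell}\}\ge n\eps$.
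\end{proof}

\section{Case Study}\label{sec.case}

Consider overdamped rotors with weak springs and sinusoidal load torques,
\[
m_i\dot y_i=u_i-\eps_iy_i-a_i\sin y_i,\qquad m_i>0,\ 0<\eps_i<a_i.
\]
The exact profiles are $\eps_i+a_i\cos y$. Every agent is passive-short, so the method of \cite{SZ} needs a self-sensing agent. Here $\sigma(\delta)=\sum_i\eps_i-|\sum_ia_ie^{\mathrm i\delta_i}|$, and the polygon inequality gives
\[
\sigma^\star=\sum_i\eps_i-\Big(2\max_ia_i-\sum_ia_i\Big)_+.
\]
If no amplitude exceeds the sum of the others, the rotors are network-passivizable however weak the springs are.

As a numerical instance, take two agents with $m_i=a_i=1$ and $\eps_i=0.1$, joined by one edge. Under consensus feedback of any gain, each root of $0.1c+\sin c$ gives an equilibrium $c\one$. This odd function is positive at $\pi$ and $2\pi$ and negative at $3\pi/2$, so there are at least five equilibria.

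Now take $\delta=(\pi,0)$, for which $\sigma(\delta)=0.2$. Since $\lambda_2=2$, we have $\mathbf b(0.1,0.05)=11.55$. The controller \eqref{eq.PI} with $\beta=12$ therefore gives index $0.05$.

The static law $u_1=-u_2=-24(y_1-y_2-\pi)$ already gives convergence. It has an equilibrium $\mathrm y=(q,-q)$, where $q\in(0,\pi/2)$ solves $0.1q+\sin q=24(\pi-2q)$. The left side is below $1.2$, so $\pi-2q<0.05$ and $\sigma(\mathrm y)=0.2-2\cos q>0.15$. As $\mathbf b(0.075,0.025)<13$, Lemma~\ref{lem.gain} yields
\[
|y(t)-\mathrm y|\le e^{-0.025t}\,|y(0)-\mathrm y|
\]
for every initial condition.

\section{Conclusion}\label{sec.conc}

For agents with exact profiles, the sum condition of \cite{SZ} is optimal among feedback laws that admit every steady-state relative output. Once a formation may be imposed, the threshold becomes $\sigma^\star>0$, which networks of passive-short agents can meet. We found the worst case of $\sigma^\star$ exactly for shared profiles of class $(\eps,A,L)$, and the worst-case shortage up to absolute constants for distinct trigonometric profiles.

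The improvement uses more information than constant indices provide, and it vanishes for constant profiles. The lower bounds concern passivity from $v$ to $y$ in the sense of \eqref{eq.index}, and do not exclude stabilization by other means. We have not optimized the constants in Theorem~\ref{thm.periodic}. Their sharp values, and the exact trade-off between the width of a formation and its index, are left open.

\end{document}
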